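# The Worst-Case Limits of Warm Starts in Quadratic Majorization Minimization, with Application to Kernel Logistic and Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic majorization with fixed curvature lets one matrix decomposition serve every value of the ridge parameter in kernel regression. We ask whether gradient evaluations can be shared as well. Let $\varepsilon$ be the accuracy, let $R$ bound the solutions in the norm of the curvature matrix, and put $Q=R^2/\varepsilon$. One accelerated solve takes $O(\sqrt Q)$ gradients.

We study deterministic methods that are given the curvature and penalty matrices and otherwise see the data only through exact values and gradients. Consider a geometric grid of $k$ parameters with logarithmic range $J\ge1$, where $k(1+k/J)\log^{3/2}(2+k/J)$ is at most a small multiple of $Q$. We prove that every such method needs $\Omega(k\sqrt Q)$ gradients in the worst case, so warm starts save at most a constant factor. For a whole interval of parameters with $1\le J\le Q$, the complexity is $Q\sqrt J$ up to a factor $\log^{3/4}(2+Q/J)$, and it is $\Theta(Q^{3/2})$ at $J=Q$.

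The hard instances are logistic and smoothed quantile regression problems with the Gaussian kernel and a Nyström sketch. Their sample sizes are very large, and the construction chooses the landmarks and the location of the grid.

**Keywords:** Quadratic Majorization, Regularization Path, Oracle Complexity, Kernel Methods, Warm Start

## 1 Introduction

This article concerns the cost of minimizing, for many values of $\lambda$ at once,
$$F_\lambda(x)=f(x)+\frac\lambda2x^\top Bx,\qquad \lambda_{\min}\le\lambda\le\lambda_{\max}. \tag{1}$$
Here $B\succ0$, and the convex loss $f$ has a quadratic majorant with a known constant curvature matrix $M$:
$$f(y)\le f(x)+\nabla f(x)^\top(y-x)+\frac12(y-x)^\top M(y-x). \tag{2}$$
Thus $F_\lambda$ is majorized with curvature $H_\lambda=M+\lambda B$. Heng and Wang (2025) minimize such objectives by quadratic majorization minimization with extrapolation (QMME):
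$$y^j=x^j+\beta_j(x^j-x^{j-1}),\qquad x^{j+1}=y^j-H_\lambda^{-1}\nabla F_\lambda(y^j). \tag{3}$$

Their application is sketched kernel regression. Given observations $(a_i,b_i)$, a kernel matrix $K$ and an $m\times n$ sketching matrix $G$, they take
$$f(x)=\sum_{i=1}^n\ell\big(b_i,(KG^\top x)_i\big),\qquad B=GKG^\top,\qquad M=L\,GK^2G^\top. \tag{4}$$
We treat two of their losses:

- the logistic loss $\ell(b,u)=\log(1+e^u)-bu$, with $L=1/4$;
- the smoothed quantile loss $\ell(b,u)=\frac12\mathbb E|b-u+hZ|+(\tau-\frac12)(b-u)$, with $Z$ standard normal, $h>0$, $0<\tau<1$ and $L=1/(\sqrt{2\pi}h)$.

One simultaneous diagonalization of $M$ and $B$ makes $H_\lambda^{-1}$ available for all $\lambda$. The remaining cost lies in the gradients, each of which is a pass over the data. Heng and Wang reduce it by warm starts along a geometric grid. For the squared loss the saving can be total, because $M$ is then the Hessian and one gradient determines the whole path. We determine how much can be saved, in the worst case, for the two losses above.

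A *gradient method* receives $M$, $B$, the accuracy $\varepsilon$, a bound $R$ on $\|x(\lambda)\|_{H_\lambda}$ for the minimizers $x(\lambda)$, and the set of parameters to be solved. It queries the exact pair $(f(x),\nabla f(x))$ at points of its choice, with unlimited computation between queries. For each parameter it must output a point with objective within $\varepsilon$ of the minimum.

This class contains QMME with any extrapolation, restart or damping rule. It also contains quasi-Newton updates, subspace recycling and any interpolation of earlier solutions. It does not contain Newton's method or other methods that read individual observations. Throughout,
$$Q=R^2/\varepsilon,\qquad J=\log(\lambda_{\max}/\lambda_{\min}).$$

### 1.1 Contributions

We show that solving each problem from scratch is optimal in the worst case, up to a constant on grids that are not too dense and up to a logarithmic factor on intervals. The lower bound has three ingredients.

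First, a determinant argument shows that $r$ hidden linear systems, each needing about $D$ steps, need about $rD$ queries together. Second, a sum of copies of the given loss produces a solution path that points in $\Omega(k)$ nearly orthogonal directions while keeping $R$ small. These directions become the right-hand sides of the systems. Third, $M$ must not reveal the systems. Since the losses are Lipschitz, a few observations with large rows can contribute as much to $M$ as many observations with small rows, while barely changing $f$. We use such observations to make $M$ independent of everything that is hidden.

In summary, for both losses, with the Gaussian (RBF) kernel and a Nyström sketch:

- **Grids (Theorem 11).** Suppose $k\ge2$, $J\ge1$ and $k(1+k/J)\log^{3/2}(2+k/J)\le c_0Q$. On a suitably located geometric grid of $k$ values, every deterministic gradient method needs $\Omega(k\sqrt Q)$ queries on some data set. This matches $k$ cold starts of QMME. A sketch of size $m=O(k\sqrt Q)$ suffices for the lower bound.
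- **Intervals (Theorem 3 and Corollary 12).** For large $Q$ and $1\le J\le Q$, the deterministic complexity of the whole path lies between constant multiples of $Q\sqrt J/\log^{3/4}(2+Q/J)$ and $Q\sqrt J$. The upper bound uses cold starts only.

### 1.2 Related Works

**Quadratic Majorization.** Constant curvature bounds for logistic likelihoods go back to Böhning and Lindsay (1988). Heng, Zhou and Lange (2025) exploit the reuse of decompositions that these bounds allow. Heng and Wang (2025) add extrapolation and prove convergence for each fixed $\lambda$. They study the cost of a path experimentally.

**Solution Paths.** Warm starts are standard practice (Friedman et al., 2010). Exact paths can have exponentially many pieces (Gärtner et al., 2012). Piecewise constant approximations need order $\varepsilon^{-1/2}$ pieces (Giesen et al., 2012). Ndiaye et al. (2019) give adaptive grids for general losses, and our grid in Section 2 is of their type.

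Counting pieces does not bound the number of gradients from below, because one gradient may serve many pieces. Indeed, Liu and Grigas (2023) and Dong et al. (2025) improve on grid search under higher smoothness. The latter obtain a polylogarithmic bound for analytic paths, with constants that depend on the instance. Our hard instances have analytic paths, so no such bound can hold with constants controlled by $R$ alone.

**Oracle Lower Bounds.** We use the resisting oracle of Nemirovski and Yudin (1983) and a version of Nesterov's (2004) chain quadratic. Ouyang and Squires (2021) obtain order $\varepsilon^{-1/2}$ for one logistic regression problem, without giving the method the Gram matrix. Braverman et al. (2020) and Dereziński et al. (2026) treat one linear system.

A determinant potential for recovering several vectors at once appears in the PCA lower bound of Simchowitz et al. (2018). The product formula in our Lemma 4 is a Blaschke–Potapov factorization (Potapov, 1955). Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) bound a different resource, the number of kernel entries read.

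The published lower bounds that we know count either the pieces of a path or the gradients of one solve. Corollary 12 shows that the two costs multiply, up to a logarithmic factor.

### 1.3 Notation and Organization

We write $\|x\|_H=\sqrt{x^\top Hx}$ and $\operatorname{gap}_\lambda(x)=F_\lambda(x)-\min F_\lambda$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $e_j$ is a coordinate vector. The logarithmic length of $[a,b]$ is $\log(b/a)$. Constants $C,C_i,c_i$ depend only on the loss.

Section 2 proves the upper bounds. Section 3 constructs a hard objective, and Section 4 realizes it by kernel regression data. Section 5 lists what remains open. The appendix contains a stability lemma and the extension from the median to other quantiles.

## 2 Algorithm and Convergence Analysis

> **Algorithm 1: Cold-started QMME on an adaptive grid**
>
> Set $\lambda_0=\lambda_{\min}$. For $i=0,1,\dots$, while $\lambda_i\le\lambda_{\max}$:
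> 1. Run $\lceil4\sqrt Q\rceil$ iterations of (3) on $F_{\lambda_i}$, with $y^0=x^0=0$ and $\beta_j=(j-1)/(j+2)$ for $j\ge1$. Call the result $\hat x_i$.
> 2. Set $\delta_i=\frac12\big(1+\lambda_i\|\hat x_i\|_B^2/\varepsilon\big)^{-1/2}$ and $\lambda_{i+1}=(1+\delta_i)\lambda_i$.
> 3. Output $\hat x_i$ for all $\lambda\in[\lambda_i,\lambda_{i+1})$.

The coefficients $\beta_j$ are Nesterov's, not the restarted ones used in the experiments of Heng and Wang. The lower bounds apply to both.

**Assumption 1.** The function $f$ is convex and differentiable and satisfies (2), and $B\succ0$. For all $\lambda\in[\lambda_{\min},\lambda_{\max}]$, the minimizer satisfies $\|x(\lambda)\|_{H_\lambda}\le R$. Also $Q\ge1$.

In (4), $\|x(\lambda)\|_{H_\lambda}^2$ is $L$ times the sum of the squared fitted values, plus twice the penalty.

**Lemma 1** (Nesterov, 1983; in this form, Su et al., 2016). *The iterates in step 1 satisfy $\operatorname{gap}_\lambda(x^j)\le2\|x(\lambda)\|_{H_\lambda}^2/(j+1)^2$.*

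This is the usual accelerated rate in the variable $H_\lambda^{1/2}x$. It gives $\operatorname{gap}_{\lambda_i}(\hat x_i)\le\varepsilon/8$.

**Lemma 2.** *Let $q=\lambda\|x(\lambda)\|_B^2$ and $\lambda'=(1+\delta)\lambda$ with $0\le\delta\le\frac12$.*

*(i) If $\operatorname{gap}_\lambda(\hat x)\le\varepsilon/8$, then $\operatorname{gap}_{\lambda'}(\hat x)\le3\varepsilon/8+\delta^2q$.*

*(ii) $\min F_{\lambda'}-\min F_\lambda\ge\delta q/4$.*

*Proof.* The function $F_{\lambda'}$ is strongly convex with matrix $\lambda'B$, and $\nabla F_{\lambda'}(x(\lambda))=\delta\lambda Bx(\lambda)$. Hence $\operatorname{gap}_{\lambda'}(x(\lambda))\le\delta^2q/2$. Since $F_{\lambda'}(x(\lambda))=\min F_\lambda+\delta q/2$, part (ii) follows.

For (i), strong convexity gives $d^2:=\lambda\|\hat x-x(\lambda)\|_B^2\le\varepsilon/4$. Therefore
$$F_{\lambda'}(\hat x)-F_{\lambda'}(x(\lambda))\le\frac\varepsilon8+\delta\sqrt q\,d+\frac{\delta d^2}2\le\frac{3\varepsilon}8+\frac{\delta^2q}2 .$$
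Add the bound on $\operatorname{gap}_{\lambda'}(x(\lambda))$. ∎

**Theorem 3.** *Under Assumption 1, any $k$ parameters can be solved to accuracy $\varepsilon$ with $k\lceil4\sqrt Q\rceil$ gradients. Algorithm 1 solves the whole interval with at most $\big(1+5\sqrt{J(J+Q)}\big)\lceil4\sqrt Q\rceil$ gradients.*

*Proof.* The first claim is Lemma 1. For the second, put $q_i=\lambda_i\|x(\lambda_i)\|_B^2$ and $\hat q_i=\lambda_i\|\hat x_i\|_B^2$. Because $d^2\le\varepsilon/4$, each of these is at most twice the other plus $\varepsilon/2$. Thus $\delta_i^2q_i\le\varepsilon/2$, and Lemma 2(i) shows that all outputs are accurate.

Let $I$ be the last index. Since $\log(1+\delta_i)\ge2\delta_i/3$, we have $\sum_{i<I}\delta_i\le3J/2$. Lemma 2(ii) and the majorization at $x(\lambda_0)$ give
$$\sum_{i<I}\delta_iq_i\le4\big(f(0)-\min F_{\lambda_0}\big)\le2R^2.$$
By the definition of $\delta_i$ and the Cauchy–Schwarz inequality,
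$$I=\sum_{i<I}2\delta_i\Big(1+\frac{\hat q_i}\varepsilon\Big)^{1/2}\le2\Big(\frac{3J}2\Big)^{1/2}\Big(\frac{9J}4+4Q\Big)^{1/2}\le5\sqrt{J(J+Q)}.\qquad∎$$

## 3 Construction of a Hard Objective

Each loss has an associated even convex function. For the logistic loss it is $\rho(u)=\log(2\cosh(u/2))$, and for the quantile loss it is $\rho(u)=\frac12\mathbb E|u+hZ|$. In both cases
$$|\rho'|\le\tfrac12,\qquad\rho''(0)=L,\qquad\tfrac12-\rho'(u)\le e^{-u/C_0}\quad(u\ge0), \tag{5}$$
with $C_0=1$ and $C_0=h$ respectively. This section builds a hard objective from copies of $\rho$, squares of linear forms and a linear term.

### 3.1 Hidden Linear Systems

Fix integers $r\ge1$ and $D\ge2$, and put
$$w=\sqrt{1-1/D},\qquad T_0=rD,\qquad T_1=T_0+r.$$
We work in $\mathbb R^{r+T_1}$. Let $V_0=\operatorname{span}(e_1,\dots,e_r)$ and $\Pi_0=\Pi_{V_0}$. For unit vectors $(u_l,v_l)_{l\le T_1}$, write
$$V_l=V_0+\operatorname{span}(v_1,\dots,v_l),\qquad U_l=\operatorname{span}(u_1,\dots,u_l),\qquad Y_l=V_l\cap U_l^\perp .$$
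We call the sequence a *frame* if $u_l\in Y_{l-1}$ and $v_l\perp V_{l-1}$ for every $l$, and if $u_{T_0+1},\dots,u_{T_1}$ is a basis of $Y_{T_0}$.

Each $Y_l$ has dimension $r$, and step $l$ replaces $u_l$ by $v_l$ in it. In the lower bound, $V_l$ will be the space known to the method and $U_l$ the part it has already queried. Define
$$\Delta_l(z)=\langle v_l-wu_l,z\rangle,\qquad E(z)=\sum_{l\le T_1}\Delta_l(z)^2 .$$

**Lemma 4.** *Every frame has the following properties.*

*(i) For each $c\in V_0$ there is a unique $z$ with $\Pi_0z=c$ and $E(z)=0$, and it satisfies $\|z\|^2\le D\|c\|^2$. Every $z$ satisfies $\|z\|\le2D\big(\|\Pi_0z\|+\sqrt{E(z)}\big)$.*

*(ii) There is a linear map $\Theta$ on $V_0$ with $\|\Theta\|\le1$ and $\max_{j\le r}\|\Theta e_j\|\ge\frac12$, such that*
$$\|\Theta\Pi_0z\|\le\sqrt{2D\,E(z)}\qquad\text{for all }z\in V_{T_0}.$$

*Proof.* Let $A_l=\sum_{i\le l}v_iu_i^\top$. Both families are orthonormal, so $\|A_l\|\le1$ and $\|(I-wA_l)^{-1}\|\le1/(1-w)\le2D$. For $z\in V_l$,
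$$(I-wA_l)z=\Pi_0z+\sum_{i\le l}\Delta_i(z)v_i. \tag{6}$$
Taking $l=T_1$ gives existence, uniqueness and the last bound in (i). When $E(z)=0$ we have $z=c+wA_{T_1}z$ with orthogonal summands. Hence $\|z\|^2\le\|c\|^2+w^2\|z\|^2$, which proves (i).

For $c\in V_0$, put $z_l(c)=(I-wA_l)^{-1}c\in V_l$ and $\Theta_lc=\Pi_{Y_l}z_l(c)$. Since $A_lv_l=0$,
$$z_l(c)=z_{l-1}(c)+w\langle u_l,z_{l-1}(c)\rangle v_l .$$
Thus $\Theta_l$ is $\Theta_{l-1}$ followed by the map $Y_{l-1}\to Y_l$ that sends $u_l$ to $wv_l$ and fixes $Y_{l-1}\cap u_l^\perp$. That map has singular values $1,\dots,1,w$.

So $\Theta=\Theta_{T_0}$ has norm at most one and $|\det\Theta|=w^{T_0}$. Hadamard's inequality gives
$$\max_j\|\Theta e_j\|\ge w^{T_0/r}=(1-1/D)^{D/2}\ge\tfrac12.$$

Now let $z\in V_{T_0}$, and abbreviate $A=A_{T_0}$ and $Y=Y_{T_0}$. By (6), $z=z_{T_0}(\Pi_0z)+z'$, where $z'\in V_{T_0}$ and $(I-wA)z'=\sum_{i\le T_0}\Delta_i(z)v_i$. Put $a=\|\Pi_Yz'\|$ and $b=\|Az'\|$, so that $\|z'\|^2=a^2+b^2$. By Cauchy–Schwarz,
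$$\|(I-wA)z'\|\ge\sqrt{a^2+b^2}-wb\ge a\sqrt{1-w^2}.$$
Hence $a^2\le D\sum_{i\le T_0}\Delta_i(z)^2$.

For $i>T_0$ we have $\Delta_i(z)=-w\langle u_i,z\rangle$. Therefore $\sum_{i>T_0}\Delta_i(z)^2=w^2\|\Pi_Yz\|^2\ge\|\Pi_Yz\|^2/D$. Combining the two estimates,
$$\|\Theta\Pi_0z\|\le\|\Pi_Yz\|+a\le\sqrt{2D\,E(z)}.\qquad∎$$

### 3.2 A Path with Many Directions

For an integer $N\ge1$, set
$$W=100N,\qquad\Lambda_0=2+C_0\log(8W),\qquad\eta=\frac1{100\sqrt{1+\log N}},\qquad\Lambda=\frac{\Lambda_0}\eta .$$
Then $\Lambda\le C(1+\log N)^{3/2}$. By (5), $\frac12-\rho'(u)\le1/(8W)$ for $u\ge\Lambda_0-2$.

The basic element is a switch, the function of two scalars
$$\Omega(p,s)=W\rho(s+p)+W\rho(s-p)-Ws+\frac W2(s-\Lambda)^2+\frac{p^2}{16\Lambda}.$$
The variable $s$ stays near $\Lambda$ and confines $p$ to roughly $[-\Lambda,\Lambda]$. Let $\psi(y)$ be the $p$-coordinate of the minimizer of $\Omega(p,s)-yp$. By symmetry and strong convexity, $\psi$ is odd, continuous and nondecreasing.

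**Lemma 5.** *The minimizer has $s\in[\Lambda,\Lambda+2]$. If $\frac14\le y\le W/2$, then $|\psi(y)-\Lambda|\le\eta\Lambda$.*

*Proof.* The stationarity equations are
$$s=\Lambda+1-\rho'(s+p)-\rho'(s-p),\qquad y=W\big[\rho'(s+p)-\rho'(s-p)\big]+\frac p{8\Lambda}.$$
The first gives the range of $s$. If $0\le p\le\Lambda-\Lambda_0$, then $s-p\ge\Lambda_0$, and the second gives $y<\frac18+\frac18$. If $p\ge\Lambda+\Lambda_0$, then $p-s\ge\Lambda_0-2$, and it gives $y\ge W-\frac14>W/2$. ∎

A *block* consists of $20N$ switches with staggered thresholds and a rank-one penalty:
$$\Phi_\mu(p,s)=\sum_{i=1}^{20N}\big[\Omega(p_i,s_i)-(20N+i)p_i\big]+\frac\mu2\Big(\sum_ip_i\Big)^2 .$$
As $\mu$ grows, the switches flip one at a time. Let $(p(\mu),s(\mu))$ be the minimizer, and define $g(\mu)\in\mathbb R^N$ by
$$g_i(\mu)=\frac{p_{i+1}(\mu)-p_i(\mu)}{2\Lambda}.$$

**Lemma 6.** *There is an interval $I=[\mu_-,\mu_+]$ with $\mu_+<2\mu_-$, containing disjoint closed intervals $I_1<\dots<I_N$ of logarithmic length at least $1/(44N)$, such that:*

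*(i) $\|g(\mu)\|\le1+\eta$ for all $\mu$, $\|g(\mu)\|\le\eta$ for $\mu\notin I$, and $\|g(\mu)-e_i\|\le3\eta$ for $\mu\in I_i$;*

*(ii) $\|g(\mu)-g(2\mu)\|^2\le16000N^2\min\{\mu/\mu_-,\ \mu_-/\mu\}$;*

*(iii) $|p_i(\mu)|\le2\Lambda$, $|s_i(\mu)|\le2\Lambda$ and $\mu\big(\sum_ip_i(\mu)\big)^2\le700N^2\Lambda$.*

*Proof.* The minimizer is $p_i=\psi(20N+i-\varphi)$, where
$$\varphi=\mu P(\varphi),\qquad P(\varphi)=\sum_{i=1}^{20N}\psi(20N+i-\varphi).$$
For $0\le\varphi\le31N$, all arguments of $\psi$ lie in $[-W/2,W/2]$. Lemma 5 and $\eta\le0.01$ then give
$$|p_i|\le(1+\eta)\Lambda,\qquad P(\varphi)\le20.2N\Lambda,\qquad P(23N)\ge(17\cdot0.99-3\cdot1.01)N\Lambda=13.8N\Lambda .$$
The function $P$ is continuous and nonincreasing, and it vanishes at $30N+\frac12$ because $\psi$ is odd. Hence $\mu=\varphi/P(\varphi)$ increases continuously from $0$ to $\infty$ on an interval $[0,\varphi_\infty)$ with $23N<\varphi_\infty\le31N$. Since $\mu P^2=\varphi P$, part (iii) follows.

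Let $I$ correspond to $\varphi\in[20N,23N]$. Then
$$\frac{\mu_+}{\mu_-}\le\frac{23}{20}\cdot\frac{20.2}{13.8}<2,\qquad\frac1{2\Lambda}\le\mu_-\le\frac2\Lambda.$$
Let $I_i$ correspond to $\varphi-20N\in[i+\frac14,i+\frac34]$. Since $P$ is nonincreasing, $\log\mu$ grows at least as much as $\log\varphi$. So $I_i$ has logarithmic length at least $\frac12/(22N)$.

For (i), the entries of $g$ are nonnegative, and their sum is $(p_{N+1}-p_1)/(2\Lambda)\le1+\eta$. Outside $I$, the arguments of $\psi$ for $p_1,\dots,p_{N+1}$ are all at least $1$ or all at most $-1$. The sum is then at most $\eta$ by Lemma 5. On $I_i$, the arguments for $p_i$ and $p_{i+1}$ are at most $-\frac14$ and at least $\frac14$. So $|g_i-1|\le\eta$, and the other entries sum to at most $2\eta$.

For (ii), the term $p^2/(16\Lambda)$ in $\Omega$ and the inequality $\min\Phi_\mu\le\min\Phi_{2\mu}$ give
$$\frac{\|p(\mu)-p(2\mu)\|^2}{16\Lambda}\le\Phi_{2\mu}(p(\mu),s(\mu))-\min\Phi_{2\mu}\le\frac{\mu P^2}2 .$$
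Therefore $\|g(\mu)-g(2\mu)\|^2\le8\mu P^2/\Lambda$. Finally, use $\mu P^2\le\mu(21N\Lambda)^2$, $\mu P^2=\varphi^2/\mu\le(31N)^2/\mu$, and the bounds on $\mu_-$. ∎

One block covers only a bounded ratio of parameters. To cover the whole range we use blocks at several scales. We take them in pairs, so that the small values of $g$ outside $I$ cancel instead of accumulating.

**Lemma 7.** *Let $k\ge2$, $J\ge1$ and $\delta=J/(k-1)$, and consider the grid $\{e^{i\delta}:0\le i<k\}$. There are integers $N\le1+k/J$ and $S$, with $r=SN\in[k/600,k]$, and positive numbers $\pi_1,\dots,\pi_S$, such that*
$$c(\lambda)=\big(g(\lambda\pi_j)-g(2\lambda\pi_j)\big)_{j\le S}\in\mathbb R^r$$
*has the following properties. For all $\lambda>0$, $\|c(\lambda)\|\le2$. For each $i\le r$, some grid point $\lambda^{(i)}$ satisfies $\|c(\lambda^{(i)})-e_i\|\le\frac14$.*

*Proof.* Select every $\lceil\log4/\delta\rceil$-th grid point, starting from $1$, and call these points $\bar\lambda_1<\bar\lambda_2<\cdots$. We choose $N$ and $S$ in two cases.

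- If $\delta>1/100$, let $N=1$ and let $S$ be the number of selected points. Then $r\ge k/139$.
- If $\delta\le1/100$, let $N=\lfloor1/(44\delta)\rfloor$ and $S=\lceil J/3\rceil$. Then $r\ge(k-1)/264$. Also $1.4(S-1)+\log2\le J$, so the first $S$ selected points exist and $2\bar\lambda_S\le e^J$.

Choose $\pi_j$ so that $\bar\lambda_j\pi_j$ is the left endpoint of $I_1$. Every interval $I_i/\pi_j$ then contains a grid point. In the first case that point is $\bar\lambda_j$. In the second case the interval lies in $[\bar\lambda_j,2\bar\lambda_j]$ and has logarithmic length at least $\delta$.

Fix $\lambda$. Consecutive $\pi_j$ differ by a factor of at least four, so at most one of the $2S$ numbers $\lambda\pi_j,2\lambda\pi_j$ lies in $I$. Consider the pairs with neither number in $I$, and put $Z_0=12+\log_2N$.

At most $2Z_0+1$ of these pairs have $|\log_4(\lambda\pi_j/\mu_-)|\le Z_0$. By Lemma 6(i), each contributes at most $4\eta^2$ to $\|c(\lambda)\|^2$, for a total of at most $0.01$. By Lemma 6(ii), the others contribute at most $16000N^2\cdot\frac83\cdot4^{-Z_0}<0.003$.

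The remaining pair, if there is one, has norm at most $1+2\eta$. When $\lambda\pi_j\in I_i$, it is within $4\eta$ of the corresponding coordinate vector. Both properties follow. The points $\lambda^{(i)}$ are necessarily distinct, so $r\le k$. ∎

### 3.3 Coupling the Path to the Hidden Systems

Take $N,S,r$ from Lemma 7, and let $(p,s)$ now collect the variables of all $2S$ blocks. We have $c(\lambda)=\Gamma p(\lambda)$ for a linear map $\Gamma$ with entries of the form $(p_{i+1}-p_i-p'_{i+1}+p'_i)/(2\Lambda)$, where $p$ and $p'$ belong to the two blocks of a pair. Hence
$$\|\Gamma p\|^2\le2\|p\|^2/\Lambda^2. \tag{7}$$
Identify $\mathbb R^r$ with $V_0$. For a frame and $\xi=(p,s,z)$, define
$$\Psi_\lambda(\xi)=\sum_{j\le S}\big(\Phi_{\lambda\pi_j}+\Phi_{2\lambda\pi_j}\big)+\frac\Lambda2\|\Pi_0z-\Gamma p\|^2+\frac{\Lambda D}2E(z),$$
where each block has its own variables. We can write this as
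$$\Psi_\lambda(\xi)=\text{const}+\zeta_0^\top\xi+W\sum_{\zeta\in\mathcal A_1}\rho(\zeta^\top\xi)+\frac12\sum_{\zeta\in\mathcal A_2}(\zeta^\top\xi)^2+\frac\lambda2\xi^\top B_0\xi, \tag{8}$$
with $B_0\succeq0$. We use three lists of linear forms, the last of which does not occur in (8):

- $\mathcal A_1$ contains the forms $s_i\pm p_i$.
- $\mathcal A_2$ contains $\sqrt W s_i$, $p_i/\sqrt{8\Lambda}$, $\sqrt\Lambda(\Pi_0z-\Gamma p)_j$, and $\sqrt{\Lambda D}\langle v_l-wu_l,z\rangle$ for $l\le T_1$.
- $\mathcal A_3$ contains $\sqrt{\Lambda D}\langle v_l+wu_l,z\rangle$ for $l\le T_1$, and $\sqrt{2\Lambda D}\,w\langle v_l,z\rangle$ for $T_0<l\le T_1$.

Call a form *hidden* if it involves $u_l$ or $v_l$. The vectors $u_l$ form an orthonormal basis of $V_{T_0}$, and the vectors $v_l$ with $l>T_0$ form one of $V_{T_0}^\perp$. So the squares of the hidden forms sum to
$$\Lambda D\big(2w^2\|z\|^2+2\|z-\Pi_0z\|^2\big). \tag{9}$$
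This does not depend on the frame. Neither, therefore, does
$$M_0=LW\sum_{\zeta\in\mathcal A_1}\zeta\zeta^\top+\sum_{\zeta\in\mathcal A_2\cup\mathcal A_3}\zeta\zeta^\top .$$

**Proposition 8.** *The functions $\Psi_\lambda$ are strongly convex, uniformly over frames and $\lambda>0$. For every frame:*

*(i) the minimizer satisfies $\xi(\lambda)^\top(M_0+\lambda B_0)\xi(\lambda)\le C_1\Lambda(rN\Lambda+D^2)$ for all $\lambda>0$;*

*(ii) for some $i\le r$, every $\xi$ with $z\in V_{T_0}$ satisfies $\Psi_{\lambda^{(i)}}(\xi)-\min\Psi_{\lambda^{(i)}}\ge\Lambda/608$.*

*Proof.* The squares of the forms in $\mathcal A_2$ control $p$ and $s$, and then $\Pi_0z$ and $E(z)$. By Lemma 4(i) they control $z$, uniformly over frames. This gives strong convexity.

For every $p$, the last two terms in the definition of $\Psi_\lambda$ can be made zero by Lemma 4(i). So $\xi(\lambda)$ consists of the block minimizers and a vector $z$ with $\Pi_0z=c(\lambda)$ and $\|z\|^2\le4D$.

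By Lemma 6(iii), each of the $40r$ switches contributes $O(N\Lambda^2)$ to the quadratic form in (i), and the penalties contribute $O(SN^2\Lambda)$. By (9), the hidden forms contribute at most $16\Lambda D^2$. This proves (i).

For (ii), choose $i$ with $\|\Theta e_i\|\ge\frac12$, and let $\lambda=\lambda^{(i)}$. Then $\|\Theta c(\lambda)\|\ge\frac14$. Put
$$\alpha_1=\|c(\lambda)-\Gamma p\|,\qquad\alpha_2=\|\Gamma p-\Pi_0z\|,\qquad\alpha_3=\sqrt{2D\,E(z)}.$$
Lemma 4(ii) gives $\alpha_1+\alpha_2+\alpha_3\ge\frac14$. The blocks exceed their minimum by at least $\|p-p(\lambda)\|^2/(16\Lambda)$. By (7) and Cauchy–Schwarz,
$$\Psi_\lambda(\xi)-\min\Psi_\lambda\ge\Lambda\Big(\frac{\alpha_1^2}{32}+\frac{\alpha_2^2}2+\frac{\alpha_3^2}4\Big)\ge\frac{\Lambda}{38\cdot16}=\frac\Lambda{608}.\qquad∎$$

## 4 Application to Kernel Regularized Learning

We now produce data sets whose objectives approximate (8). The approximation is used only to transfer the two conclusions of Proposition 8. The oracle answers will be exact.

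### 4.1 Nyström Features of the RBF Kernel

Let $m=1+\dim\xi$ and $K(a,a')=\exp(-\|a-a'\|^2/2)$ on $\mathbb R^{m+1}$. Any other bandwidth is obtained by rescaling the features. The first $m$ observations, the *landmarks*, have features $e_1,\dots,e_m$, and $G$ selects them. Thus
$$B=(1-e^{-1})I+e^{-1}\mathbf1\mathbf1^\top.$$
The *predictor* of an observation with feature $a$ is the linear form $x\mapsto\sum_jK(a,e_j)x_j$.

**Lemma 9.** *Fix $\sigma>0$ and a bounded set of vectors $\zeta$. There are $\kappa,\kappa'>0$ with the following property. For every finite set of positive scales $\alpha$, there are $\gamma>0$ and an invertible linear change of variables $x\mapsto(t,\xi)$ such that*
$$x^\top Bx=\gamma^{-2}\big(\xi^\top(B_0+\sigma I)\xi+\kappa't^2\big),$$
*and each form $\alpha(\kappa t\pm\zeta^\top\xi)$ is the predictor of some feature.*

*Proof.* Choose an $m\times(m-1)$ matrix $X$ with $X^\top\mathbf1=0$ and $X^\top X=(1-e^{-1})(B_0+\sigma I)^{-1}$. Put $t=\gamma\mathbf1^\top x$ and $\xi=\gamma X^\top x$. The formula for $x^\top Bx$ then holds with $\kappa'=e^{-1}+(1-e^{-1})/m$.

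Let $\kappa=1+\sup_\zeta\|X\zeta\|$. The vectors $\chi=\alpha(\kappa\mathbf1\pm X\zeta)$ lie in a compact subset of $(0,\infty)^m$. Set $a_j=\log\chi_j$ for $j\le m$, so that
$$K(a,e_j)=\chi_j\exp\big(-\tfrac12-\tfrac12\|a\|^2\big).$$
If $\gamma$ is small enough, then for every such $\chi$ we can choose $a_{m+1}$ to make the exponential equal to $\gamma$. The predictor is then $\gamma\chi^\top x=\alpha(\kappa t\pm\zeta^\top\xi)$. ∎

### 4.2 Kernel Logistic and Smoothed Quantile Regression

**Lemma 10.** *Suppose that $C_1(rN\Lambda+D^2)\le Q/2000$. There are $\varepsilon,\lambda_{\min}>0$ and, for each frame, a data set with the following properties. Here $z$ is the $z$-part of $x$ under a change of variables that does not depend on the frame.*

*(i) The matrices $M$ and $B$ in (4) do not depend on the frame.*

*(ii) If $z\in U_l$ with $l\le T_0$, then $f(x)$ and $\nabla f(x)$ depend on the frame only through $(u_i,v_i)_{i\le l}$.*

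*(iii) Assumption 1 holds on $[\lambda_{\min},e^J\lambda_{\min}]$ with $R^2=Q\varepsilon$.*

*(iv) For some $i\le r$, every $x$ with $z\in V_{T_0}$ has gap greater than $\varepsilon$ at the parameter $\lambda_{\min}\lambda^{(i)}$.*

*Proof.* We treat the logistic loss and the case $\tau=\frac12$. Other quantiles are handled in Appendix A.2.

In both cases $\rho(u)$ is the average of $\ell(b,u)$ over a pair of responses, namely $(0,1)$ for the logistic loss and $(0,0)$ for the median. Also $\ell(1,-u)=\ell(\bar b,u)$, with $\bar b=0$ and $\bar b=-1$ respectively. Finally, $\partial_u\ell(1,0)\ne0$.

*The data.* Let $\sigma>0$, let $1/\theta$ be a positive integer, and let $\nu$ be a multiple of $4\theta^{-2}$. We use Lemma 9 for all the forms and scales below. The forms are bounded uniformly over frames, and neither they nor the scales depend on $\nu$.

For each form $\zeta$ in the three lists, take the two predictors $\alpha(\kappa t\pm\zeta^\top\xi)$, each with both responses of the pair. Include $\nu\omega/4$ copies of these four observations. Their contribution to $f/\nu$ is
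$$\frac\omega2\Big[\rho\big(\alpha(\kappa t+\zeta^\top\xi)\big)+\rho\big(\alpha(\kappa t-\zeta^\top\xi)\big)\Big], \tag{10}$$
and their contribution to $x^\top Mx/\nu$ is
$$\omega L\alpha^2\big(\kappa^2t^2+(\zeta^\top\xi)^2\big). \tag{11}$$
The weights and scales are as follows. The limits follow from (5), and hold up to additive constants, uniformly on bounded sets.

| List | Weight $\omega$ | Scale $\alpha$ | Limit of (10) as $\theta\to0$ |
|---|---|---|---|
| $\mathcal A_1$ | $W$ | $1$ | (10) itself |
| $\mathcal A_2$ | $\theta^{-2}$ | $\theta/\sqrt L$ | $\frac12\big(\kappa^2t^2+(\zeta^\top\xi)^2\big)$ |
| $\mathcal A_3$ | $\theta^2$ | $1/(\theta\sqrt L)$ | $0$ |

For the linear term, put $\zeta=\zeta_0/\partial_u\ell(1,0)$. Include $\nu/(2\theta)$ observations with predictor $\theta(\kappa t+\zeta^\top\xi)$ and response $1$. Include the same number with predictor $\theta(\kappa t-\zeta^\top\xi)$ and response $\bar b$. As $\theta\to0$, their contribution to $f/\nu$ tends to $\zeta_0^\top\xi$ up to a constant, and their contribution to $x^\top Mx/\nu$ tends to zero.

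Give the $m$ landmarks the response $0$. For fixed $\sigma$ and $\theta$, their contributions to $f/\nu$ and $M/\nu$ vanish as $\nu\to\infty$. Finally, set
$$\lambda_{\min}=\nu\gamma^2,\qquad\varepsilon=\nu\Lambda/1000 .$$

*Proof of (i).* For both $\mathcal A_2$ and $\mathcal A_3$ we have $\omega L\alpha^2=1$ exactly. By (9) and (11), the total contribution of the hidden forms to $M$ is the same for all frames. Nothing else involves the frame.

*Proof of (ii).* If $z\in U_l$ and $i>l$, then $z$ is orthogonal to $u_i$ and $v_i$. So every hidden form with index $i>l$ vanishes at $\xi$. At such a point, the value and the $t$-derivative of (10) do not involve $\zeta$. Its $\xi$-gradient is zero, because the two terms cancel.

*Proof of (iii) and (iv).* By Lemma 9,
$$\frac{F_{\lambda_{\min}\lambda}}\nu=\frac f\nu+\frac\lambda2\big(\xi^\top(B_0+\sigma I)\xi+\kappa't^2\big).$$
Fix $\sigma$ and let $\theta\to0$, with $\nu\to\infty$ fast enough. Up to constants, these functions converge to strongly convex functions $\widetilde\Psi_\lambda(t,\xi)$. The convergence is uniform on bounded sets, over frames, and over $\lambda\in[1,e^J]$. The limits are even in $t$ and satisfy
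$$\widetilde\Psi_\lambda(0,\xi)=\Psi_\lambda(\xi)+\frac{\lambda\sigma}2\|\xi\|^2 .$$
So their minimizers have $t=0$, both on the whole space and on the subspace $\{z\in V_{T_0}\}$. The quadratic forms $x^\top Mx/\nu$ converge as well, and at $t=0$ the limit is $\xi^\top M_0\xi$.

Proposition 8 bounds the squared radius by $Q\Lambda/2000$ and the gap from below by $\Lambda/608$. We need only $Q\Lambda/1000$ and $\Lambda/1000$, so both bounds have slack. Now apply the stability result in Appendix A.1 twice. First choose $\sigma$ so small that both bounds hold with slack for $\widetilde\Psi_\lambda$. Then choose $\theta$ and $\nu$ so that they hold for $F_{\lambda_{\min}\lambda}/\nu$. All choices are uniform over frames. The majorization (2) holds because $\partial_u^2\ell\le L$. ∎

### 4.3 Lower Bounds for the Solution Path

**Theorem 11.** *Fix the logistic loss or a smoothed quantile loss. There are constants $c_0,c_1,C>0$ such that the following holds whenever $k\ge2$, $J\ge1$ and*
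$$k\,(1+k/J)\log^{3/2}(2+k/J)\le c_0Q. \tag{12}$$
*There exist $\varepsilon>0$, a geometric grid of $k$ values with logarithmic range $J$, and matrices $M,B$ of order $m\le Ck\sqrt Q$, with the following property. For every deterministic gradient method that makes at most $c_1k\sqrt Q$ queries, there is a data set such that:*

- *problem (4), with the RBF kernel and a Nyström sketch, has the matrices $M$ and $B$;*
- *Assumption 1 holds on the whole range of the grid, with $R^2=Q\varepsilon$;*
- *at some grid point, the output of the method has gap greater than $\varepsilon$.*

*Proof.* Take $N$ and $r$ from Lemma 7, and put $D=\big\lfloor\sqrt{Q/(4000C_1)}\big\rfloor$. For small $c_0$, condition (12) gives $D\ge2$ and $rN\Lambda\le Q/(4000C_1)$. So Lemma 10 applies, with $m=1+82r+rD\le Ck\sqrt Q$. By Lemma 10(i), the input to the method is the same for all frames.

Suppose the method makes $T\le r(D-1)/2$ queries. We build the frame while it runs. Write $V,U,Y$ for the current subspaces. For a query with $z$-part $z$, take two steps.

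1. Choose any unit $u\in Y$, and a unit $v\perp V$ with $z\in V+\operatorname{span}(v)$. After this step, $z\in V=U\oplus Y$.
2. Choose a unit $u\in Y$ with $\Pi_Yz\in\operatorname{span}(u)$, and any unit $v\perp V$. After this step, $z\in U$.

By Lemma 10(ii), the exact answer to the query is now determined, however the frame is later completed.

When the method stops, apply step 1 to each of its $r$ outputs at the parameters $\lambda_{\min}\lambda^{(i)}$. So far we have used $2T+r\le T_0$ steps. Continue arbitrarily up to step $T_0$. Complete the frame with an orthonormal basis of $Y_{T_0}$ as the last vectors $u_l$, and one of $V_{T_0}^\perp$ as the last vectors $v_l$.

On the data set of this frame, the method receives exactly the answers given above. All $r$ outputs have $z\in V_{T_0}$, so one of them has gap greater than $\varepsilon$ by Lemma 10(iv). Finally, $r(D-1)/2\ge kD/2400\ge c_1k\sqrt Q$. ∎

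**Corollary 12.** *Fix either loss. Let $Q$ exceed a constant depending on the loss, and let $1\le J\le Q$. Let $T^*(Q,J)$ be the least number of queries with which a deterministic gradient method solves the whole interval, over all problems (4) with the RBF kernel and a Nyström sketch that satisfy Assumption 1 with these values of $Q$ and $J$. Then*
$$\frac{c_2\,Q\sqrt J}{\log^{3/4}(2+Q/J)}\le T^*(Q,J)\le C\,Q\sqrt J .$$
*In particular, $T^*(Q,Q)=\Theta(Q^{3/2})$.*

*Proof.* The upper bound is Theorem 3. For the lower bound, put $\mathcal L=\log(2+Q/J)$ and $k=\lfloor c_3\sqrt{QJ}/\mathcal L^{3/4}\rfloor$ with $c_3\le1$. Then $k\le Q$ and $1\le\mathcal L\le2\sqrt{Q/J}$. So the left side of (12) is at most
$$(k+k^2/J)\mathcal L^{3/2}\le(2c_3+c_3^2)Q.$$
Choose $c_3$ small enough for (12). For large $Q$ we have $k\ge2$. A method that solves the interval also solves the grid of Theorem 11. ∎

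**Remark 13.** The construction chooses $\lambda_{\min}$. Multiplying the kernel by a constant rescales $\lambda$ and leaves $Q$ and $J$ unchanged. So the grid can be placed anywhere if the kernel is allowed an amplitude.

## 5 Conclusion

Fixed-curvature majorization shares its linear algebra across regularization parameters. For kernel logistic and smoothed quantile regression, deterministic gradient methods cannot share their gradients to the same effect in the worst case. On grids satisfying (12), independent runs of accelerated QMME are optimal up to a constant. On intervals with $1\le J\le Q$, they are optimal up to the factor in Corollary 12. A better guarantee of this kind must use further assumptions on the data, access to individual observations, or randomization.

The result has several limits. We have not proved a lower bound for randomized methods, and we do not know whether the logarithmic factor is needed. The sample sizes are very large, and the landmarks are chosen rather than sampled uniformly. The constants are too small to predict the benefit of warm starts on a particular short grid. Multinomial regression with three or more classes is not treated.

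## Appendix A. Additional Proofs

### A.1 Stability of Minimizers

**Lemma 14.** *Consider a family of differentiable $\mu$-strongly convex functions $\Psi$ with $\|\nabla\Psi(0)\|\le b$, and let $\delta>0$. Suppose that $\Psi'$ is convex and that, up to an additive constant, it is within $\delta'<\mu\delta^2/4$ of $\Psi$ on the ball of radius $b/\mu+\delta$ about the origin. Then, on every linear subspace $\mathcal X$, the minimizers of $\Psi'$ lie within $\delta$ of the minimizer of $\Psi$. Moreover, $\min_{\mathcal X}\Psi'-\min\Psi'$ is within $2\delta'$ of $\min_{\mathcal X}\Psi-\min\Psi$.*

*Proof.* The minimizer of $\Psi$ on $\mathcal X$ has norm at most $b/\mu$. On the sphere of radius $\delta$ about it in $\mathcal X$, the function $\Psi$ exceeds its minimum by at least $\mu\delta^2/2>2\delta'$. So $\Psi'$ is larger on that sphere than at its center. By convexity, its minimizers on $\mathcal X$ lie inside the sphere.

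After removing the additive constant, the two minimal values on $\mathcal X$ therefore differ by at most $\delta'$. Apply this to $\mathcal X$ and to the whole space. ∎

In the proof of Lemma 10, the gradient at the origin is $\zeta_0$ for $\Psi_\lambda$ and $(0,\zeta_0)$ for $\widetilde\Psi_\lambda$. The strong convexity constants are uniform by Proposition 8, and by $\lambda\ge1$ with $\sigma,\kappa'>0$, respectively.

### A.2 Quantile Levels Other than the Median

Use the data constructed for $\tau=\frac12$. Changing $\tau$ adds to $f$ a constant and $(\frac12-\tau)$ times the sum of all predictors. The landmarks remain negligible. The other predictors come in pairs $\alpha(\kappa t\pm\zeta^\top\xi)$, so their $\xi$-parts cancel exactly. Thus $f/\nu$ gains a term $c_\theta t$, where $c_\theta\ne0$ does not depend on the frame or on $\nu$.

As $b$ varies, $\partial_u\ell(b,0)$ ranges over $(-\tau,1-\tau)$. So we can choose a response $b'$ and a scale $\alpha'>0$ with $\alpha'\kappa\,\partial_u\ell(b',0)=-c_\theta$. For an integer $1/\theta'$, add $\nu/\theta'$ observations with response $b'$ and predictor $\theta'\alpha'\kappa t$. Lemma 9 supplies this predictor with $\zeta=0$.

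As $\theta'\to0$, these observations contribute $-c_\theta t$ to $f/\nu$, up to a constant, and their contribution to $M/\nu$ tends to zero. Choose $\theta'$ after $\theta$ and before $\gamma$ and $\nu$. The rest of the proof of Lemma 10 is unchanged. ∎
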